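# A SHORT PROOF OF THE UNIVERSAL ENVELOPE FOR THE GENERALIZED RATIO-OF-UNIFORMS METHOD

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short, self-contained proof of Leydold's universal envelope for the generalized ratio-of-uniforms region of a $T_c$-concave density, $-1<c<0$, including its area and its optimality. The inclusion follows from one substitution, after which only a constant has to be integrated. Optimality is the case of equality. The same inequality gives the envelopes for heavy-tailed and for discrete $T_c$-concave distributions.

*Mathematics Subject Classification.* Primary: 65C10. Secondary: 26D15, 60E15.

*Key words and phrases.* non-uniform random variates, universal method, ratio-of-uniforms method, T-concave distributions.

## 1. INTRODUCTION

A rejection algorithm needs almost no setup if its hat comes from an inequality that holds for a whole class of densities (see Devroye (1986, Chap. VII) and Hörmann, Leydold, and Derflinger (2004, Chap. 6)). The model for such inequalities is the following sharp bound, which we quote only for comparison.

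**Theorem 1** (Devroye 1984). *Let $f$ be a log-concave probability density on $[0,\infty)$ with mode $0$ and $f(0)=1$. If $0<f(x)<1$, then $x\le -\log f(x)/(1-f(x))$.*

Leydold (2001) obtained universal bounding rectangles for the ratio-of-uniforms method when $-1/\sqrt f$ is concave. The main theorem of Leydold (2003), Theorem 7 there, extends this to $T_c$-concave densities for all $-1<c<0$. Its proof first maps the ratio-of-uniforms region onto an auxiliary region, whose convexity is established by two further transformations of the plane. A triangle is then inscribed and mapped back, and the area of the resulting curved figure is computed. Optimality is stated without proof.

In this note the whole theorem is proved on the real line. We run along a chord of $f^c$ and use the ratio-of-uniforms height as the parameter. The power of this parameter in the lower bound for $f$ cancels the power in the speed, so mass accumulates at no less than a constant rate. This is the envelope inequality (Lemma 2). The chord itself gives equality, which proves optimality. No auxiliary region, convexity criterion in the plane, or extremal point is needed.

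Comparing a transformed density with a chord is an old idea. It underlies Theorem 1, and Leydold's triangle is the same comparison in other coordinates. As an inequality, Lemma 2 is a case of the Hadamard-type inequality of Gill, Pearce, and Pečarić (1997). Our contribution is its direct proof by this parametrization and the reduction of the entire theorem to it. None of these earlier results is used.

The proof of the main theorem is contained in §3. In §4 and §5 we draw two further consequences of the lemma. The squeezes and the sampling algorithm of Leydold (2003) are not discussed.

## 2. RATIO-OF-UNIFORMS AND T-CONCAVE DISTRIBUTIONS

Throughout we fix $r>0$ and put $c=-r/(r+1)$.

2.1. **Ratio-of-uniforms.** A *density* is a nonnegative function $f$ with $0<\int f<\infty$. It need not be normalized, and its c.d.f. is $F(x)=\int_{-\infty}^x f\big/\int f$. For a given $\mu$ let

$$\mathcal A_r=\mathcal A_r(f)=\{(v,u)\colon u>0,\ u^{r+1}\le f(\mu+v/u^r)\}. \tag{1}$$

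If $(V,U)$ is uniform on $\mathcal A_r$, then $\mu+V/U^r$ has c.d.f. $F$ (Wakefield, Gelfand, and Smith 1991; for $r=1$, Kinderman and Monahan 1977). Rejection from a region $\mathcal R\supset\mathcal A_r$ takes $|\mathcal R|/|\mathcal A_r|$ trials on average, where $|\cdot|$ is area. This is the reason to look for small envelopes.

2.2. **$T$-concave distributions.** Following Hörmann (1995), we call $f$ *$T_c$-concave* if $\{f>0\}$ is an interval on which $f^c$ is convex. From now on $\mu$ is a mode, that is, a point where $f$ attains its maximum. At a mode that is an endpoint of an open support, $f$ is given its limiting value. Since $c(r+1)=-r$, we have for $f(x)>0$ and $s>0$

$$f(x)\ge s^{r+1}\iff f(x)^c\le s^{-r}. \tag{2}$$

## 3. THE UNIVERSAL ENVELOPE

The shape of the envelope is given by

$$k(z)=\frac{1-z^r}{r\,(1-z)}\quad(0\le z<1),\qquad k(1)=1.$$

**Lemma 2.** *Let $0<u\le1$, $v>0$ and $x=v/u^r$. Let $f$ be positive on $[0,x]$, with $f^c$ convex, $f(0)=1$ and $f(x)\ge u^{r+1}$. Then*

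$$v\le k(u)\int_0^x f .$$

*Equality holds if $f^c$ is affine and $f(x)=u^{r+1}$.*

*Proof.* If $u=1$, then $x=v$ and $f\ge1$ on $[0,x]$, with $f=1$ in the affine case. If $u<1$, put $a=v/(1-u^r)$ and $y(s)=a\,(s^{-r}-1)$, so that $y(1)=0$ and $y(u)=x$. The inequality $f(y)^c\le 1+y/a$ holds at $y=0$ and $y=x$, and hence between them by convexity. By (2) it says that $f(y(s))\ge s^{r+1}$ for $u\le s\le 1$. As $|y'(s)|=ra/s^{r+1}$,

$$\int_0^x f=\int_u^1 f(y(s))\,|y'(s)|\,ds\ \ge\ \int_u^1 ra\,ds=\frac{v}{k(u)} .$$

If $f^c$ is affine and $f(x)=u^{r+1}$, every step is an equality. □

Let $\gamma$ be Euler's constant and $\psi=\Gamma'/\Gamma$. The only outside fact we need is the standard series (Abramowitz and Stegun 1964, 6.3.16)

$$\gamma+\psi(1+t)=\sum_{n\ge1}\Big(\frac1n-\frac1{n+t}\Big),\qquad t>-1. \tag{3}$$

**Theorem 3** (Leydold 2003, Theorem 7). *Let $f$ be a $T_c$-concave density, $c=-r/(r+1)$, $r>0$, with mode $\mu$ and c.d.f. $F$. Put $u_m=f(\mu)^{1/(r+1)}$, $v_m(u)=(\int f)\,k(u/u_m)/u_m$, and*

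$$\begin{aligned}
\mathcal R_r&=\{(v,u)\colon -F(\mu)\,v_m(u)\le v\le(1-F(\mu))\,v_m(u),\ 0\le u\le u_m\},\\
\mathcal Q_r&=\{(v,u)\colon |v|\le v_m(u),\ 0\le u\le u_m\}.
\end{aligned} \tag{4}$$

*Then $\mathcal A_r\subset\mathcal R_r\subset\mathcal Q_r$, and*

$$|\mathcal R_r|=\frac{r+1}{r}\,\big(\gamma+\psi(r+1)\big)\,|\mathcal A_r|,\qquad |\mathcal Q_r|=2\,|\mathcal R_r|. \tag{5}$$

*Both envelopes are optimal. Precisely, every point of $\mathcal R_r$ with $u>0$ lies in $\mathcal A_r(g)$ for some $T_c$-concave density $g$ with the same $\mu$, $f(\mu)$, $\int f$ and $F(\mu)$ as $f$. The same holds for $\mathcal Q_r$ when $F(\mu)$ is not prescribed.*

*Proof.* Replacing $f$ by $f(\mu+\cdot)/f(\mu)$ transforms all three regions by $(v,u)\mapsto(v/u_m^r,\,u/u_m)$. So assume $\mu=0$ and $f(0)=1$. Let $m_-$ and $m_+$ be the integrals of $f$ to the left and to the right of $0$. The section of $\mathcal R_r$ at height $u$ is then $[-m_-k(u),\,m_+k(u)]$.

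*Inclusion.* Let $(v,u)\in\mathcal A_r$. Then $u\le1$, because $f\le1$. Lemma 2 gives $v\le m_+k(u)$ if $v>0$. Applied to $f(-\,\cdot)$, it gives $-v\le m_-k(u)$ if $v<0$. Thus $\mathcal A_r\subset\mathcal R_r$, and $\mathcal R_r\subset\mathcal Q_r$ is clear.

*Areas.* Putting $v=u^rx$ in each horizontal section, we get

$$|\mathcal A_r|=\int_{\mathbb R}\int_0^{f(x)^{1/(r+1)}}u^r\,du\,dx=\frac{\int f}{r+1}. \tag{6}$$

By (4), $|\mathcal R_r|=(\int f)\int_0^1k$ and $|\mathcal Q_r|$ is twice this. The geometric series and (3) complete the proof of (5):

$$r\int_0^1k=\sum_{n\ge1}\int_0^1 z^{n-1}(1-z^r)\,dz=\gamma+\psi(r+1). \tag{7}$$

*Optimality.* Fix $0<u\le1$ and put $x_\pm=m_\pm k(u)/u^r$. Let $g$ vanish outside $[-x_-,x_+]$, and let $g^c$ rise linearly from $1$ at the origin to $u^{-r}$ at each endpoint. (A side with $m_\pm=0$ is omitted.) Then $g$ is $T_c$-concave with mode $0$ and $g(0)=1$. By the case of equality in Lemma 2, its masses on the two sides are $m_-$ and $m_+$. Since $g\ge u^{r+1}$ on $[-x_-,x_+]$, the region $\mathcal A_r(g)$ contains the whole section of $\mathcal R_r$ at height $u$. Finally, $\mathcal Q_r$ is the union of the regions $\mathcal R_r$ for $F(\mu)=0$ and $F(\mu)=1$. □

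*Remark.* If supports are required to be open, the densities $g$ miss only boundary points of the envelopes. The envelopes are then still the smallest closed regions that serve the whole class.

*Remark.* For $f(x)>0$, put $u=f(x)^{1/(r+1)}$ and $z=u/u_m$. The point $((x-\mu)u^r,u)$ lies in $\mathcal A_r\subset\mathcal Q_r$, so

$$|x-\mu|\le\frac{\int f}{f(\mu)}\,\frac{k(z)}{z^r}.$$

This is the implicit form of the universal hat in Leydold (2003, Theorem 12). As $r\to0$, the last factor tends to $-\log z/(1-z)$, the function in Theorem 1.

## 4. HEAVY-TAILED DISTRIBUTIONS

A $T_c$-concave density is *heavy-tailed* if $(x-\mu)f(x)^{-c}$ is nondecreasing on $\mathbb R$. In this case the path in Lemma 2 can be continued down to $s=0$. Define $\tilde k$ by $1/\tilde k(z)=1/k(z)+rz$, so that

$$\tilde k(z)=\frac{1-z^r}{r\,(1-z^{r+1})}\qquad(0\le z<1).$$

**Theorem 4** (Leydold 2003, Theorem 13). *Let $f$ be a heavy-tailed $T_c$-concave density with mode $\mu$, and define $\mathcal R_r$ and $\mathcal Q_r$ as in Theorem 3 with $\tilde k$ in place of $k$. Then $\mathcal A_r\subset\mathcal R_r\subset\mathcal Q_r$, and*

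$$|\mathcal R_r|=-\frac1r\Big(\gamma+\psi\Big(\frac1{r+1}\Big)\Big)|\mathcal A_r|,\qquad|\mathcal Q_r|=2\,|\mathcal R_r|.$$

*Both envelopes are optimal, in the sense of Theorem 3, among heavy-tailed $T_c$-concave densities.*

*Proof.* Normalize as before, and let $(v,u)\in\mathcal A_r$ with $v>0$ and $x=v/u^r$. For $y\ge x$ we have $yf(y)^{-c}\ge xf(x)^{-c}\ge v$. At $y=v/s^r$, $0<s\le u$, this reads $f(y)\ge s^{r+1}$. Hence $\int_x^\infty f\ge\int_0^u rv\,ds=rvu$. Adding Lemma 2 gives $m_+\ge v/\tilde k(u)$, and the case $v<0$ is symmetric. The areas follow from (6), (3) and

$$r\int_0^1\tilde k=\sum_{n\ge1}\int_0^1z^{(n-1)(r+1)}(1-z^r)\,dz=\frac1{r+1}\sum_{n\ge1}\Big(\frac1{n+c}-\frac1n\Big).$$

For optimality fix $0<u\le 1$. On each side with $m_\pm>0$ put $v=m_\pm\tilde k(u)$ and $x=v/u^r$, and define

$$g(y)^c=\max\{1+(u^{-r}-1)|y|/x,\ |y|/v\}.$$

On a side with $m_\pm=0$ put $g=0$. Then $g^c$ is convex on the support of $g$, and $y\,g(y)^{-c}$ is nondecreasing. The two branches meet at $|y|=x$, where $g=u^{r+1}$. Both estimates above are equalities for $g$, so its masses are $m_\pm$, and $\mathcal A_r(g)$ contains the section of $\mathcal R_r$ at height $u$. The claim for $\mathcal Q_r$ follows as before. □

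## 5. DISCRETE DISTRIBUTIONS

A summable vector $(p_i)_{i\in\mathbb Z}$ is *$T_c$-concave* if it is positive on an interval of integers, vanishes elsewhere, and $p_i^c$ is a convex sequence on that interval. Let $\mu$ be a mode, and let $\mathcal A_r$ be the region (1) for the step function $f(x)=p_{\lfloor x\rfloor}$. Put

$$m_+=\sum_{i\ge\mu}p_i,\qquad m_-=\sum_{i<\mu}p_i,\qquad u_+=p_\mu^{1/(r+1)},\qquad u_-=p_{\mu-1}^{1/(r+1)}.$$

The geometric comparison in Leydold (2003, Lemma 16) can be replaced by the trapezoidal rule. Alqasem, Aravinda, and Marsiglietti (2026, Proposition 3.2) use that rule in a related way for such vectors.

**Theorem 5** (cf. Leydold 2003, Theorem 17). *Let $(p_i)$ be $T_c$-concave with mode $\mu$. Every $(v,u)\in\mathcal A_r$ satisfies*

$$u\le u_\pm\qquad\text{and}\qquad |v|\le m_\pm\,k(u/u_\pm)/u_\pm, \tag{8}$$

*with the upper sign for $v\ge0$ and the lower sign for $v<0$. The part of the half-plane $u>0$ given by (8) has area $\frac{r+1}{r}(\gamma+\psi(r+1))\,|\mathcal A_r|$. Replacing $m_\pm$ by $\sum p_i$ at most doubles this area.*

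*Proof.* List the probabilities on the relevant side as $q_j=p_{\mu+j}$ or $q_j=p_{\mu-1-j}$, $j\ge0$. They are nonincreasing, and we may rescale so that $q_0=1$. By (1) there is an $n\ge0$ with $|v|/u^r\le n+1$ and $q_n\ge u^{r+1}$. In particular $u\le1$.

The function $g(t)=(1-t+t\,u^{-r})^{1/c}$ is convex and at most $1$ on $[0,1]$. The case of equality in Lemma 2 gives $\int_0^1g=u^r/k(u)$. If $n\ge1$, convexity of $q_j^c$ gives $q_j\ge g(j/n)$ for $0\le j\le n$. The trapezoidal rule overestimates the integral of a convex function. Using it with $n$ steps and then with one step,

$$\sum_{j=0}^nq_j\ \ge\ n\int_0^1g+\frac{g(0)+g(1)}2\ \ge\ (n+1)\int_0^1g .$$

For $n=0$ the inequality between the outer terms holds because $g\le1$. Hence $m_\pm\ge(n+1)\,u^r/k(u)\ge|v|/k(u)$, which is (8).

The two sides of the region have areas $m_\pm\int_0^1k$, the left side being empty if $p_{\mu-1}=0$. The remaining claims now follow from (6) and (7). □
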